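# The Price of Local Capacity Allocation in Growing Scale-Free Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A preferential attachment tree with $N$ vertices and degree exponent $1+1/\alpha$ carries one flow from each vertex, with destinations given by a random permutation. A total capacity $N$ is divided among the links in proportion to weights. The weight of a link may use the tree only through its unlabelled neighbourhood of radius $r$. With full knowledge of the tree, the best common rate is of order $1/\ln N$.

For $0<\alpha<1$ and fixed $r$, I prove that the best rate of a typical flow is of order $(\ln N)^{-1-\max(\alpha,1/2)/r}$, with $\ln N$ replaced by $\ln N\ln\ln N$ at the Barabási–Albert point $\alpha=1/2$. The upper bound holds for every local rule and every protocol. An explicit rule attains it under the AIMD model of TCP with equal round-trip times.

For growing $r$ there is a sharp threshold at $\sqrt{2\ln\ln N/d}$, where $1/d$ is the height constant of the tree. Above it, local information is asymptotically as good as global information for all but $o(N)$ flows. Below it, the loss is unbounded. Under uniform attachment, the loss exceeds every power of $\ln N$ for every fixed radius.

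## 1. Introduction

A large communication network is built piece by piece, and whoever dimensions a link usually sees only its surroundings. The traffic on the link, however, depends on the whole network. It is natural to ask how much performance is lost because of this.

In the last part of his thesis, Fekete [1] asked for the optimum distribution of link capacity in a growing scale-free tree when only the local structure is known. He compared several degree-based rules by simulating TCP. He then calculated the exact distribution of edge betweenness given the in-degree of the younger endpoint. The optimization problem itself remained open.

In this paper I solve that problem asymptotically for the rate of a typical flow. For each fixed radius I find the optimum over all local rules, up to constant factors. I also find the radius at which the loss disappears, including its leading constant.

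Knowing the conditional mean of the load is not enough for this. A flow crosses about $\ln N$ links, and a single undersized link throttles it. Occasionally a heavily loaded link looks exactly like a lightly loaded one. A local rule must either leave such a link undersized or pay for all the light links that resemble it. The optimum is determined by the balance of these two costs.

Earlier work is reviewed in Section 2. Section 3 defines the model and states the results, and Section 4 collects exact formulas for the tree. The optimal rule of fixed radius is constructed in Section 5, and the matching bound is proved in Section 6. Sections 7 and 8 treat the critical radius and uniform attachment. A discussion and conclusions follow. Three auxiliary lemmas are proved in the Appendix.

## 2. Preliminary results of capacity allocation

### 2.1 Earlier results regarding load and capacity

Goh, Kahng and Kim [2] found numerically that the load in scale-free networks follows a power law. Bollobás and Riordan [3] obtained the load distribution rigorously for scale-free trees.

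Fekete, Vattay and Kocarev [4], and Fekete [1], derived the joint distribution of cluster size and in-degree. The conditional mean of the load grows like $q^{1/\alpha}$ with the in-degree $q$. In the simulations of [1], on $10^4$ vertices, the best degree-based rule tested reached about 58% of the mean throughput of capacities proportional to betweenness.

Zhao, Lai, Park and Ye [5] compared node capacities based on degree and on betweenness. Zhang et al. [6] tuned a power of the degree, and Ling et al. [7] studied link bandwidths based on the product of the end degrees. These papers evaluate particular families of rules. I know of no earlier bound covering all local rules in this model.

### 2.2 Other related work

Kuhn, Moscibroda and Wattenhofer [8] studied the trade-off between radius and quality for packing and covering problems on worst-case graphs. The root and the arrival times of a growing tree have been estimated from its whole unlabelled shape [9–11].

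Several tools used below are standard. The product formula for increasing trees belongs to the theory of [12]. Following a size-biased path is the spine method [13]. The constant $d$ comes from Pittel's theorem on the height of the tree [14], and Lemma 4 adapts the classical first-birth argument for branching random walks [15]. Lemma 1 uses the fact, visible in the formula of [16], that periodic losses minimize the throughput of one flow at a given loss frequency.

## 3. The network model

### 3.1 Growing trees and local rules

Fix $\alpha\in[0,1)$. The tree $T_1$ is a single vertex, the root. Given $T_n$, a new vertex is joined to $u$ with probability
$$\frac{1-\alpha+\alpha q_u}{n-\alpha},$$
where the in-degree $q_u$ is the number of children of $u$. This is the model of [1] with initial attractiveness $a=1/\alpha-1$. The value $\alpha=1/2$ gives the Barabási–Albert (BA) tree. The value $\alpha=0$ gives uniform attachment, called the ER limit in [1].

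The network is $T_N$. A link is identified with its younger endpoint $v$, and $v^j$ denotes the $j$th ancestor of $v$. The *cluster* of $v$ consists of $v$ and its descendants. Its size $s_v$ is also called the size of $v$. The betweenness of the link is $s_v(N-s_v)$.

For $r\ge1$, the *view* $B_v$ is the subtree spanned by the vertices within distance $r$ of $v$ or $v^1$. It is taken up to isomorphism, with the link distinguished and all edges oriented from child to parent. Birth times are not visible.

A *rule of radius $r$* is any positive function $f$ on views. It may depend on $N$ and $\alpha$. As in [1], a common factor normalizes the capacities:
$$C_v=\frac{Nf(B_v)}{S},\qquad S=\sum_v f(B_v).$$

Each vertex is the source of one flow. The destinations form a uniformly random permutation without fixed points, independent of the tree. The number $n_v$ of flows crossing $v$ is therefore at most $2s_v$. A vector of non-negative rates is *feasible* if the total rate across each link $v$ is at most $C_v$. The average rates of any protocol are feasible.

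### 3.2 The AIMD model

TCP is described by the additive increase, multiplicative decrease model of Baccelli and Hong [17], in the network form used in [1], with equal round-trip times.

All rates $X_i(t)$ start from zero and grow with slope one. When the total rate on a link $v$ reaches $C_v$, a random non-empty subset of its flows halve their rates. Given the past, each flow on $v$ is selected with the same probability $\rho_v>0$. Any degree of synchronization is allowed. If several links are saturated, they are treated one at a time until none is.

An *AIMD throughput vector* $(\bar X_i)$ is any limit point of $\big(t^{-1}\mathbb E\int_0^tX_i\big)_i$ as $t\to\infty$. Here the expectation is over the selections only. The statements below hold for every limit point.

**Lemma 1.** *In any finite network with $N$ flows, let $G$ be a set of flows that use only links with $C_v\ge\lambda n_v$. Then*
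$$\sum_{i\in G}\frac1{\bar X_i}\le\frac{4N}{3\lambda}.$$

*Proof.* Let $e_v(t)$ be the expected number of congestion events on $v$ up to time $t$. Each event lowers the sum of all rates by $\rho_vC_v/2$ in conditional expectation. Between events this sum grows with slope $N$. Hence
$$\sum_v\rho_vC_ve_v(t)\le2Nt.$$
Applying this first to the process stopped after finitely many events shows that events do not accumulate.

The expected number $l_i(t)$ of losses of flow $i$ is the sum of $\rho_ve_v(t)$ along its path. Consequently $\sum_{i\in G}l_i(t)\le2Nt/\lambda$.

Let $\xi_1,\xi_2,\dots$ be the rates of flow $i$ just before its losses up to time $t$. The rates are bounded, so balancing the increments of $X_i$ and $X_i^2$ gives
$$\sum_j\xi_j=2t+O(1),\qquad \sum_j\xi_j^2=\frac83\int_0^tX_i+O(1).$$
By the Cauchy–Schwarz inequality, $(\mathbb E\sum\xi_j)^2\le l_i(t)\,\mathbb E\sum\xi_j^2$. Thus $\liminf l_i(t)/t\ge3/(2\bar X_i)$ along the sequence defining the limit point. Summing over $G$ proves the lemma. ∎

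### 3.3 Main results

I measure performance by the rate that most flows receive, since the mean rate can be dominated by a few short flows. "With high probability" (whp) means with probability tending to one as $N\to\infty$. The benchmark is
$$\lambda_N=\frac1{2(1-\alpha)\ln N}.$$

**Proposition 1.** *Whp $\sum_vs_v=(1+o(1))(1-\alpha)N\ln N$, and all but $o(N)$ flows have length $(1+o(1))/\lambda_N$.*

By the first statement, capacities proportional to $s_v$ allow every flow the rate $(1-o(1))\lambda_N$. On the other hand, the sum of rate times length over all flows is at most $N$. By the second statement, no allocation can therefore give $(1-o(1))N$ flows a rate $(1+\delta)\lambda_N$ with fixed $\delta>0$.

**Theorem 1 (fixed radius).** *Fix $0<\alpha<1$, $r\ge1$ and $0<\varepsilon<1$. Put*
$$\kappa=\max(\alpha,\tfrac12),\qquad \ell=\begin{cases}\ln N,&\alpha\ne1/2,\\ \ln N\,\ln\ln N,&\alpha=1/2.\end{cases}$$
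*There are constants $c_1,c_2>0$ such that the following hold for all large $N$.*

*(a) There is a rule of radius $r$ under which, with probability at least $1-\varepsilon$, at least $(1-\varepsilon)N$ flows have AIMD throughput at least $c_1\ell^{-1-\kappa/r}$.*

*(b) Under every rule of radius $r$, with probability at least $1-\varepsilon$, every feasible vector has at most $\varepsilon N$ rates above $c_2\ell^{-1-\kappa/r}$.*

**Theorem 2 (critical radius).** *Fix $0<\alpha<1$ and $0<\delta<1$. Define $d>0$ and $r_N$ by*
$$(1-\alpha)\,d\,e^{1+\alpha d}=1,\qquad r_N=\sqrt{\frac{2\ln\ln N}{d}}.$$

*(a) There is a rule of radius $\lceil(1+\delta)r_N\rceil$ under which, whp, some set of $(1-o(1))N$ flows can simultaneously receive the rate $(1-o(1))\lambda_N$. The harmonic mean of their AIMD throughputs is at least $(3/4-o(1))\lambda_N$.*

*(b) There is $c>0$ such that under every rule of radius at most $(1-\delta)r_N$, whp, every feasible vector has only $o(N)$ rates above $\lambda_Ne^{-c\sqrt{\ln\ln N}}$.*

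**Theorem 3 (ER limit).** *Let $\alpha=0$ and fix $r\ge1$. There is $\gamma>0$ such that under every rule of radius $r$, whp, every feasible vector has only $o(N)$ rates above $\exp(-(\ln N)^\gamma)$.*

The symbols $\lesssim$ and $\asymp$ hide positive constants that depend on $\alpha$ and other fixed parameters. The constants in Sections 4 and 7 do not depend on $r$. I write $(x)_p=\Gamma(x+p)/\Gamma(x)$.

## 4. Distribution of clusters along a path

### 4.1 The product formula

Order the children of each vertex uniformly at random. For an ordered tree $\mathbf t$, put
$$W(\mathbf t)=\prod_{u\in\mathbf t}\frac{\varphi_{q_u}}{s_u},\qquad \varphi_q=\frac1{q!}\prod_{i=0}^{q-1}(1-\alpha+\alpha i).$$
An ordered tree of size $n$ has $n!/\prod s_u$ increasing labellings. Each has probability $\prod\varphi_{q_u}/(1-\alpha)_{n-1}$. Therefore
$$\mathbb P(T_n=\mathbf t)=\frac{W(\mathbf t)}{w_n},\qquad w_n=\frac{(1-\alpha)_{n-1}}{n!}\sim\frac{n^{-1-\alpha}}{\Gamma(1-\alpha)}.\tag{1}$$
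The sequence $h_n=nw_n$ is non-increasing.

The product form gives the *branching property*: disjoint clusters, conditioned on their sizes and on the rest of the tree, are independent copies of the model.

Let $Z(k)=Z_N(k)$ be the expected number of vertices of size $k$. Then $Z(N)=1$, and the cluster size distribution of [1, 4] reads
$$Z(k)=\frac{(N-\alpha)(1-\alpha)}{(k-\alpha)(k+1-\alpha)}\asymp\frac N{k^2},\qquad 1\le k<N.\tag{2}$$

A *bush* $b$ is what remains of a cluster when the cluster of one child of its root is replaced by an empty slot. The slot counts towards the in-degree $q$ of the root, but not towards the size $|b|$. Put $V(b)=\varphi_q\prod_iW(\mathbf t_i)$, where the $\mathbf t_i$ are the other child clusters. Filling the slot with $\mathbf t$ gives a tree of weight $V(b)W(\mathbf t)/(|b|+|\mathbf t|)$.

The generating functions of $w_n$ and $\varphi_q$ are
$$w(\zeta)=\frac{1-(1-\zeta)^\alpha}{\alpha},\qquad \Phi(\zeta)=(1-\alpha\zeta)^{1-1/\alpha},$$
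with the obvious limits at $\alpha=0$. Since $\Phi'(w(\zeta))=(1-\alpha)/(1-\zeta)$,
$$\sum_{|b|=m}V(b)=1-\alpha\qquad\text{for every }m\ge1.\tag{3}$$
A *random bush of size $m$* has the law $V/(1-\alpha)$.

### 4.2 Moving down and moving up

The *tagged path* leads from the root to a uniformly chosen vertex. Suppose it has reached a cluster of size $n$. Given the bushes it has left behind, this cluster is a copy of $T_n$ with a uniform tagged vertex. The path stops there with probability $1/n$. By (1), it leaves a bush $b$ and enters a cluster of size $k=n-|b|$ with probability
$$\frac{V(b)\,h_k}{n\,h_n}.\tag{4}$$
Together with (3), this gives
$$(1-\alpha)\sum_{k<n}h_k=(n-1)h_n,\qquad \nu(n,k)=\frac{(1-\alpha)w_k}{nw_n},\tag{5}$$
where $\nu(n,k)$ is the expected number of children of size $k$ of a vertex of size $n$.

For $s<N$, let $\mathbb P_s$ describe the tree as seen from a link of size $s$. That is, $\mathbb P_s(E)$ is the expected number of links of size $s$ with property $E$, divided by $Z(s)$.

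By the product formula, under $\mathbb P_s$ the cluster of the link is a copy of $T_s$, independent of the rest of the tree. The sizes of the successive ancestors form a Markov chain that stops at $N$. Given these sizes, the bushes between them are independent random bushes. The transition probabilities are
$$p(s,n)=\frac{Z(n)\nu(n,s)}{Z(s)}\asymp\begin{cases}s^{1-\alpha}n^{\alpha-2},&s<n<N,\\(s/N)^{1-\alpha},&n=N.\end{cases}\tag{6}$$
In particular, one step multiplies the size by more than $t\ge1$ with probability $\lesssim t^{\alpha-1}$. The multiplier thus has bounded conditional moments of every positive order below $1-\alpha$.

*Proof of Proposition 1.* Let $D$ be the length of the tagged path. By (2),
$$\mathbb ED=\sum_{k<N}kZ_N(k)/N=(1-\alpha)\ln N+O(1).$$
Given that the path contains a link of size $k$, it contains one of size $j<k$ with probability $jZ_k(j)/k\le jZ_N(j)/N$. Hence $\mathbb ED(D-1)\le(\mathbb ED)^2$, so $\operatorname{Var}D\le\mathbb ED$.

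The first claim follows because $\sum_vs_v$ is the sum of all depths. For the second, the root paths of a source and its destination share on average $\sum_{k<N}Z(k)k(k-1)/(N(N-1))=O(1)$ links. ∎

### 4.3 Frames

A *frame* is a sequence $F=(b_1,\dots,b_{2r})$ of bushes. Write
$$V(F)=\prod_jV(b_j),\qquad \sigma_j=|b_1|+\dots+|b_j|,\qquad \sigma=\sigma_{2r}.$$
An *occurrence* of $F$ is an ascending path $u_0,\dots,u_{2r}$, not containing the root, such that $b_j$ is the bush at $u_j$ with its slot at $u_{j-1}$. The *link* of the occurrence is $u_r$. Its *hidden size* is $k=s_{u_0}$.

The view of the link does not reach below $u_0$. It is therefore a function $B(F)$ of the frame alone, whatever the hidden size. By (1) and (2), for $k+\sigma<N$ the expected number of occurrences with hidden size $k$ is
$$\mathcal N(F,k)=\frac{Z(k+\sigma)\,w_k\,V(F)}{w_{k+\sigma}\prod_j(k+\sigma_j)}\asymp\frac{N(k+\sigma)^{\alpha-1}k^{-1-\alpha}\,V(F)}{\prod_j(k+\sigma_j)}.\tag{7}$$

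### 4.4 Apparent sizes

For $\alpha>0$, define the *apparent size* of a vertex and an unbiased version of it:
$$A_u=(q_u+1)^{1/\alpha},\qquad \hat A_u=\alpha+(1-\alpha)\frac{(a+q_u)_{1/\alpha}}{(a)_{1/\alpha}}.$$
Both are at least one, and $\hat A_u\asymp A_u$.

**Lemma 2.** *Let $0<\alpha<1$, and let $A$ be the apparent size of the root of $T_m$ or of a random bush of size $m$. Then $\mathbb EA^p\lesssim m^p$ for each fixed $p>0$. For all $\tau>0$,*
$$\mathbb P(A\le\tau)\lesssim\tau/m\quad\text{for }T_m,\qquad \mathbb P(A\le\tau)\lesssim(\tau/m)^{1+\alpha}\quad\text{for the bush}.$$
*For the root of $T_m$ we also have $\mathbb E\hat A=m$.*

The proof is in Appendix A.1.

## 5. An optimal rule of fixed radius

In this section $0<\alpha<1$ and $r$ is fixed. The rule uses one statistic from each side of the link.

Let $y_v$ be the sum of $A_u$ over the vertices $u$ of the cluster of $v$ at distance less than $r$ from $v$. With $\eta=1/(2r)$, let
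$$z_v=A_{v^1}^{\,\eta}\Big(\max_{1\le j\le r}A_{v^j}\Big)^{1-\eta},$$
where the maximum runs over the ancestors that exist. Both statistics are functions of the view, and they are independent under $\mathbb P_s$. Call $v$ *deep* if its depth exceeds $r$.

**Lemma 3.** *Uniformly in $s<N$, we have $\mathbb E_sy\lesssim s$ and*
$$\mathbb P_s(y\le ts)\lesssim t^r,\qquad \mathbb P_s(\text{deep},\ z\le ts)\lesssim t^r\qquad(t>0),$$
$$\mathbb P_s(z>ts)\lesssim t^{\alpha-1}\qquad(t\ge1).$$

*Proof.* Write $y=Y_0+\dots+Y_{r-1}$, where $Y_j$ is the sum over level $j$ of the cluster. The sizes on one level add up to at most $s$, so Lemma 2 gives $\mathbb E_sy\lesssim s$.

*Lower tail of $y$.* By Lemma 2, the apparent size of the root of $T_m$ stochastically dominates a uniform variable on $[0,2cm]$, for some $c>0$. Since $(1-e^{-x})/x\le(1+x/2)^{-1}$, we get
$$\mathbb Ee^{-A/\tau}\le(1+cm/\tau)^{-1}.$$
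We may assume $\tau=ts\le s/2$. Condition on levels $0,\dots,j$ and on the sizes $m_i$ on level $j$. If $Y_0+\dots+Y_{j-1}\le\tau$, then at most $\tau$ vertices lie above level $j$, so $\sum m_i\ge s/2$. The conditional probability of $Y_j\le\tau$ is then at most
$$e\prod_i(1+cm_i/\tau)^{-1}\le e\,\big(1+cs/(2\tau)\big)^{-1}\lesssim t.$$
Multiplying over the $r$ levels gives the bound.

*Lower tail of $z$.* Start the upward chain from any size $s'\ge s$. By (6) and Lemma 2, the probability that the next ancestor is not the root and has apparent size at most $\tau$ is
$$\lesssim\frac1{s'}\sum_{m\ge1}\min\{1,(\tau/m)^{1+\alpha}\}\lesssim\frac\tau s.$$
Hence $\mathbb P_s(\text{deep},\ A_{v^j}\le\tau_j\text{ for all }j\le r)\lesssim\prod_j(\tau_j/s)$.

If $z\le ts$, there are two possibilities. Either all $A_{v^j}$ are at most $ts$, or for some $i\ge0$ their maximum lies in $(2^its,2^{i+1}ts]$ and $A_{v^1}\le2^{-i(2r-1)}ts$. The total probability is
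$$\lesssim t^r\Big(1+\sum_{i\ge0}2^{-i(2r-1)+i(r-1)}\Big)\lesssim t^r.$$

*Upper tail of $z$.* Let $s_1<\dots<s_*$ be the sizes of the existing ancestors among $v^1,\dots,v^r$. Then
$$z\le s_1\,(s_*/s_1)^{1-\eta}\max_j(A_{v^j}/s_j).$$
Choose $p>1-\alpha$ with $p(1-\eta)<1-\alpha$. Lemma 2 and the remark after (6) give $\mathbb E_s[z^p\mid s_1]\lesssim s_1^p$. Therefore
$$\mathbb P_s(z>ts)\lesssim\mathbb E_s\min\{1,(s_1/ts)^p\}\lesssim t^{\alpha-1}.\qquad∎$$

Put $\beta=\alpha/2+1/4$, the midpoint of $\alpha$ and $1/2$. For a safety factor $K\ge2$, the rule is
$$f(y,z)=\min\big\{Ky,\ (Ky)^\beta\max(y,z)^{1-\beta}\big\}.\tag{8}$$

*Proof of Theorem 1(a).* Call a link *undersized* if $f<s_v$. We estimate the cost of the rule and the probability of undersizing.

The function (8) is non-decreasing in both variables and homogeneous of degree one. Thus $f(y,z)\le(1+y/s)f(s,z)$. Independence and Lemma 3 give
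$$\frac{\mathbb E_sf}{s}\lesssim K^\beta\Big(1+\int_1^Kt^{\alpha-\beta-1}\,dt\Big).\tag{9}$$

If $f<s$, then either $y<s/K$, or $2^i\le Ky/s<2^{i+1}$ for some $i\ge0$. In the second case we must have $2^i<K^{1-\beta}$ and $z<2^{-i\beta/(1-\beta)}s$. Hence
$$\mathbb P_s(\text{deep},\ f<s)\lesssim K^{-r}\sum_{1\le2^i<K^{1-\beta}}2^{\,ir(1-2\beta)/(1-\beta)}.\tag{10}$$

Let $M$ be a large constant, and choose $K$ as in the table.

| | Bound (9) | Bound (10) | Choice of $K$ |
|---|---|---|---|
| $\alpha<1/2$ | $K^\beta$ | $K^{-2\beta r}$ | $(M\ell)^{1/(2\beta r)}$ |
| $\alpha=1/2$ | $K^{1/2}\ln K$ | $K^{-r}\ln K$ | $(M\ell)^{1/r}$ |
| $\alpha>1/2$ | $K^\alpha$ | $K^{-r}$ | $(M\ell)^{1/r}$ |

In each case (10) is $\lesssim1/(M\ln N)$ for large $N$. Since $n_v\le2s_v$ and $\sum_ssZ(s)\asymp N\ln N$, the expected number of flows that cross a deep undersized link is $\lesssim N/M$.

The links that are not deep have total size at most $rN$. Since $f\ge K^\beta y$, each of them is undersized with probability $\lesssim K^{-\beta r}$, given the tree outside its cluster. They contribute $o(N)$ flows in expectation.

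Fix $M$ large enough. By Markov's inequality, with probability at least $1-\varepsilon/2$, at most $\varepsilon N/2$ flows cross an undersized link. By (9) and the table, $\mathbb ES=O(N\ell^{1+\kappa/r})$. So for a suitable constant $c'$, we have $S\le c'N\ell^{1+\kappa/r}$ with probability at least $1-\varepsilon/2$.

A link that is not undersized has $C_v\ge\lambda n_v$ with $\lambda=N/(2S)$. By Lemma 1, at most $\varepsilon N/2$ of the flows that use only such links have throughput below $3\varepsilon\lambda/8$. ∎

## 6. The limits of local rules

### 6.1 Decoy links

The negative statements of all three theorems follow from one lemma. In this subsection $\alpha\in[0,1)$, and both $r$ and an integer $Q\ge4$ may depend on $N$.

A *scale* is a power $x$ of $Q$ with $N^{1/20}\le x\le N^{1/10}/Q$. For frames with $\sigma\le Qx/2$, put
$$\pi(x,F)=\frac{1-\alpha}{2Q}\,\frac{V(F)}{\prod_j(2x+\sigma_j)}.\tag{11}$$
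Let $\pi(x,B)$ be the sum of $\pi(x,F)$ over those frames with $B(F)=B$. We will see that this is a lower bound on the chance that the tagged path meets the view $B$ at a link of size larger than $x$.

A *system of decoys* assigns a scale to some of the links, at most one to each. Only links with $s_{v^r}\le N^{1/10}$ may receive a scale. The assignment must be determined by the unordered shape of the cluster of $v^r$ and the position of $v$ in it. Let $\mu(x,B)$ be the expected number of decoys with scale $x$ and view $B$, and put
$$H=\frac1N\sum_{x,B}x\,\mu(x,B).$$

**Decoy lemma.** *Suppose that $H\ge1$ and that, for some $M>0$,*
$$\frac{x\,\mu(x,B)}N\le\frac HM\,\pi(x,B)\qquad\text{for all }x,B.\tag{12}$$
*Let $N$ be large and $0<\varepsilon<1$. Under any rule of radius $r$, with probability at least $1-2(e^{-M/2}+N^{-1/2})/\varepsilon$, every feasible vector has at most $\varepsilon N$ rates above $8/(\varepsilon H)$.*

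*Proof.* Let $\psi$ be a median of $f(B)/x$ under the probability distribution $x\mu(x,B)/(NH)$.

*Step 1: the decoys above the median are expensive.* Let $Y$ be the sum of the scales of all decoys with $f(B)\ge\psi x$. Then $S\ge\psi Y$ and $\mathbb EY\ge NH/2$.

Group the decoys by the vertex $v^r$. This expresses $Y$ as a sum, over all vertices, of a function of the cluster. The function takes values in $[0,N^{1/5}]$ and vanishes on clusters larger than $N^{1/10}$.

The tree can be generated by independent choices. Each new vertex picks an older vertex, with weight $1-\alpha$ each, or an older link, with weight $\alpha$ each. It joins the chosen vertex or the parent end of the chosen link. Links are indexed by the birth times of their younger ends.

Changing the choice of one vertex changes its parent from $p$ to $p'$, say. The only other effect is to move from $p$ to $p'$ the vertices that copied this choice, directly or indirectly. The ancestors of $p$ and $p'$ stay the same. Only the clusters of $p$, $p'$ and these ancestors can change, and in each of the two trees at most $2N^{1/10}$ of them have size at most $N^{1/10}$. So $Y$ changes by at most $2N^{3/10}$.

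McDiarmid's bounded differences inequality [18] now gives $\mathbb P(Y\le\mathbb EY-N/4)\le\exp(-N^{2/5}/32)$. Outside this event,
$$S\ge\psi NH/4.\tag{13}$$

*Step 2: the tagged path meets a view below the median.* Let $\mathcal G_L$ be generated by the list of sizes larger than $L$ on the tagged path, together with the bushes between consecutive vertices of this list. Let $n'$ be the last size in the list. By (4) and (5), given $\mathcal G_L$, the next size equals a prescribed $n\le L$ with probability
$$\frac{(1-\alpha)h_n}{h_{n'}+(1-\alpha)\sum_{j\le L}h_j}\ge\frac{1-\alpha}{2L}.$$

Take $L=Qx$ and a frame $F$ with $\sigma\le Qx/2$. Consider the following event: the first vertex of size at most $Qx$ on the tagged path is the top of an occurrence of $F$ along the path, with hidden size $k\in(x,2x]$. There are $x$ values of $k$, and each satisfies $k+\sigma\le Qx$. Apply (4) $2r$ times and use $h_k\ge h_{k+\sigma}$. This shows that the event has probability at least $\pi(x,F)$, given $\mathcal G_{Qx}$.

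These events are disjoint for different $F$, and they belong to $\mathcal G_x$. Let $p_x$ be the sum of $\pi(x,B)$ over the views with $f(B)\le\psi x$. By (12), $\sum_xp_x\ge M/2$. Now expose the scales in decreasing order. With probability at least $1-\prod_x(1-p_x)\ge1-e^{-M/2}$, the tagged path contains a link with $s_v\le N^{1/10}$ and $f(B_v)\le\psi s_v$.

*Step 3: these links throttle most flows.* Call a link *thin* if $s_v\le N^{1/10}$ and $C_v\le4s_v/H$. When (13) holds, the link found in Step 2 is thin. The maximal clusters of thin links are disjoint, so their links have total capacity at most $4N/H$.

Call a flow *exceptional* if its source lies in none of these clusters, or if its source and destination lie in the same one. The expected number of exceptional flows is at most
$$N\Big(e^{-M/2}+e^{-N^{2/5}/32}+\frac{N^{1/10}}{N-1}\Big)\le N\big(e^{-M/2}+N^{-1/2}\big).$$
With the stated probability, there are at most $\varepsilon N/2$ of them. The other flows have total rate at most $4N/H$, so at most $\varepsilon N/2$ of those exceed $8/(\varepsilon H)$. ∎

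### 6.2 Proof of Theorem 1(b)

Take $Q=4$, and fix a power of two $R\ge4r+2$. Let $K$ be a power of four with $K^r$ of order $\ell$; the constant is chosen at the end. The admissible values of a parameter $J$ are:

- $J=1$ if $\alpha>1/2$;
- $J=\sqrt K$ if $\alpha<1/2$;
- every power of two in $[1,\sqrt K]$ if $\alpha=1/2$.

In each case $K^\alpha J^{1-2\alpha}=K^\kappa$, and the number of pairs $(x,J)$ is $\asymp\ell$. For such a pair put
$$y=\frac{xJ}{RK},\qquad z=\frac{x}{RJ}.$$
These are powers of two with $1\le y\le z$ and $yz=x^2/(R^2K)$.

A frame has *type* $(x,J)$ if its first $r$ bushes have sizes in $[y,2y)$ and its last $r$ bushes have sizes in $[z,2z)$. Give the scale $x$ to the link of every occurrence of such a frame with hidden size $k\in[y,2y)$. For these occurrences $k+\sigma\le x$.

The size of the link lies in $[(r+1)y,2(r+1)y)$, which determines $y$. The bush at its parent determines $z$. Hence each link receives at most one pair $(x,J)$. Similarly, each frame has at most one type. A link belongs to at most $2(r+1)$ such occurrences, because their hidden clusters are disjoint.

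For these occurrences, $k+\sigma_j\asymp y$ when $j\le r$, and $k+\sigma_j\asymp z$ when $j>r$. So (7) and (11) give
$$\frac xN\sum_{y\le k<2y}\mathcal N(F,k)\asymp\Big(\frac xz\Big)^{1-\alpha}\Big(\frac xy\Big)^{\alpha}\frac{V(F)}{(yz)^r}\asymp K^\kappa\frac{V(F)}{(yz)^r}\asymp K^{\kappa+r}\pi(x,F).$$
By (3), the frames of one type have total weight $(1-\alpha)^{2r}(yz)^r$. Therefore
$$H\asymp K^\kappa\ell,\qquad \frac{x\mu(x,B)}N\lesssim K^{\kappa+r}\pi(x,B).$$

Thus (12) holds with $M\asymp\ell/K^r$. Let $K$ be the largest power of four with $K^r\le c\,\ell$, where $c>0$ is small enough that $e^{-M/2}<\varepsilon^2/4$. Then $H$ is of order $\ell^{1+\kappa/r}$, and the decoy lemma proves the claim. ∎

## 7. The critical radius

Let $0<\alpha<1$ and put $\theta=\alpha+1/d$. The definition of $d$ says that $(1-\alpha)d=e^{-\theta d}$. In particular $(1-\alpha)d<1$, so $\theta>1$.

The next lemma says that the largest cluster at depth $j$ holds roughly a fraction $e^{-dj}$ of the tree. It is proved in Appendix A.2.

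**Lemma 4.** *(a) In $T_s$, uniformly in $s$ and $j$,*
$$\mathbb E\sum_{u\text{ at depth }j}s_u^\theta\lesssim s^\theta e^{-\theta dj}.$$

*(b) For every $d_+>d$ there are $c,p_0,n_0>0$ with the following property. If $se^{-d_+r}\ge n_0$, then with probability at least $p_0$ there is a path of length $r$ from the root of $T_s$ whose vertex at depth $j$ has size at least $cse^{-d_+j}$ for every $j\le r$.*

### 7.1 Proof of Theorem 2(a)

Let $r=\lceil(1+\delta)r_N\rceil$. Choose $d_-<d$ with $d_-(1+\delta)^2>d$. Let $U_j$ be the set of descendants of $v$ at distance $j$. Define
$$\hat s=\sum_{j<r-1}|U_j|+\sum_{u\in U_{r-1}}\hat A_u,\qquad f=\Big(1+\frac1r\Big)\hat s+\sum_{\sqrt r\le j<r}e^{d_-j}\max_{u\in U_j}A_u,$$
where an empty maximum is zero. This is a rule of radius $r$. The first term estimates the size. The second adds capacity when a hub appears unusually far below the link.

*Cost.* By Lemma 2, $\hat s$ has mean $s$, even when we condition on the levels up to $r-1$ and on their sizes. By Lemmas 2 and 4(a),
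$$\mathbb E_s\max_{u\in U_j}A_u\le\Big(\mathbb E_s\sum_{u\in U_j}A_u^\theta\Big)^{1/\theta}\lesssim se^{-dj}.$$
Hence $\mathbb E_sf=(1+o(1))s$, uniformly in $s$.

*Undersizing.* Suppose first that every vertex of $U_{r-1}$ has size at most $sr^{-6}$. Given the sizes, the variables $\hat A_u$ are independent and non-negative, and $\sum\mathbb E\hat A_u^2\lesssim s^2r^{-6}$. The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives the usual bound $\exp(-t^2/(2\sum\mathbb E\hat A_u^2))$ for a downward deviation $t$. The event $f<s$ requires a deviation of at least $s/(r+1)$. Its conditional probability is thus at most $e^{-cr^4}$.

Otherwise some vertex of $U_{r-1}$ has size larger than $sr^{-6}$. If $f<s$, then for $\sqrt r\le j<r$ the vertex at depth $j$ on the way to it has apparent size below $se^{-d_-j}$. The tagged path of the cluster passes through this vertex of $U_{r-1}$ with probability at least $r^{-6}$. Apply Lemma 2 successively to the clusters along the tagged path. The probability that this second case occurs together with $f<s$ is at most
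$$r^6\prod_{\sqrt r\le j<r}\big(c'r^6e^{-d_-j}\big)=\exp\Big(-\frac{d_-r^2}2+O(r\ln r)\Big).$$
By the choice of $d_-$, the two cases together give $\mathbb P_s(f<s)=o(1/\ln N)$, uniformly in $s$.

*Conclusion.* By (2), whp only $o(N)$ flows cross a link with $f<s_v$. Moreover,
$$\mathbb E_s|f-s|\le\mathbb E_s(f-s)+2s\,\mathbb P_s(f<s)=o(s).$$
Proposition 1 then gives $S=(1+o(1))(1-\alpha)N\ln N$ whp. Every link with $f\ge s_v$ has $C_v/n_v\ge N/(2S)=(1-o(1))\lambda_N$. The flows that use only such links can all receive this rate, and Lemma 1 bounds the harmonic mean of their AIMD throughputs. ∎

### 7.2 Proof of Theorem 2(b)

A rule of smaller radius is also a rule of radius $r=\lfloor(1-\delta)r_N\rfloor$, so it suffices to treat this value. Choose $d_+>d$ and $\gamma>0$ with
$$(1-\delta)^2(d_++4\gamma)<d.\tag{14}$$
Put $K=e^{\gamma r}$ and $Q=\lceil e^{c'r}\rceil$, where $c'$ is a large constant. For a scale $x$, let $y=x/K$. Give this scale to a link $v$ if:

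1. $y\le s_v<2y$;
2. $v^r$ exists and has size at most $Qx/2$;
3. the cluster of $v$ contains a path as in Lemma 4(b).

The first condition determines the scale uniquely. Under $\mathbb P_s$ with $y\le s<2y$, the other two conditions are independent. The third has probability at least $p_0$ for large $N$. Taking moments of order $(1-\alpha)/2$ in (6) shows that the second fails with probability at most $e^{O(r)}Q^{-(1-\alpha)/2}$. This is at most $1/2$ when $c'$ is large.

By (2), each scale therefore has $\gtrsim N/y$ decoys in expectation. There are $\asymp(\ln N)/r$ scales, so
$$H\gtrsim K(\ln N)/r.$$

Each decoy is the link of an occurrence with $\sigma\le Qx/2$ and
$$k+\sigma_j\ge c\,y\,e^{-d_+\max(r-j,0)},\qquad 0\le j\le2r,$$
where $\sigma_0=0$. For such a pair $(F,k)$, equations (7) and (11) give
$$\frac{x\,\mathcal N(F,k)}{N\pi(x,F)}\lesssim\frac{Qx}{k^2}\prod_{j=1}^{2r}\Big(1+\frac{2x}{k+\sigma_j}\Big)\le\frac x{k^2}\,K^{2r}e^{d_+r^2/2+O(r)}.$$
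The sum of $x/k^2$ over $k\ge cye^{-d_+r}$ is $e^{O(r)}$. By (14), there is $\delta'>0$ such that, for large $N$,
$$\frac{x\mu(x,B)}N\le e^{(d_++4\gamma)r^2/2+O(r)}\,\pi(x,B)\le(\ln N)^{1-\delta'}\pi(x,B).$$

Since $H\ge\ln N$ for large $N$, condition (12) holds with $M=(\ln N)^{\delta'}$. Apply the decoy lemma with $\varepsilon=1/r$. Whp, all but at most $N/r$ rates are $\lesssim r^2e^{-\gamma r}/\ln N$. ∎

## 8. The ER limit

Under uniform attachment, a view of fixed radius hardly changes when the sizes are multiplied by a large factor. Let $\mathcal L_m^k$ be the law of the unordered shape of $T_m$ cut off below depth $k$.

**Lemma 5.** *Let $\alpha=0$. For each $k\ge0$ there is $\gamma_k\in(0,1/2]$ such that the following holds for all large $L$. If $m,m'\ge e^L$ and $|\ln(m/m')|\le L^{\gamma_k}$, then the total variation distance between $\mathcal L_m^k$ and $\mathcal L_{m'}^k$ is at most $L^{-\gamma_k}$.*

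The proof is in Appendix A.3.

*Proof of Theorem 3.* Fix $0<\gamma<\gamma_r$. Put $K=\exp((\ln N)^\gamma)$ and $Q=4$.

For an integer $y$, let $P_y$ be the law of $B(F)$ when the $2r$ bushes are independent random bushes with sizes uniform in $[y,2y)$. Since $q\varphi_q=\varphi_{q-1}$ at $\alpha=0$, a random bush of size $m$ with its slot removed is a copy of $T_m$. The view depends on each bush only down to depth $r$.

For a scale $x$, put $y=\lfloor x/K\rfloor$ and $y'=\lfloor x/(4r)\rfloor$. Lemma 5 with $L=(\ln N)/30$ shows that $P_y$ and $P_{y'}$ are within total variation distance $1/4$ for large $N$. Consequently the set
$$\mathcal B_x=\{B:P_y(B)\le2P_{y'}(B)\}$$
has $P_y(\mathcal B_x)\ge1/2$. Also, (11) gives $\pi(x,B)\gtrsim P_{y'}(B)$.

Give the scale $x$ to the link of every occurrence whose bush sizes and hidden size all lie in $[y,2y)$ and whose view lies in $\mathcal B_x$. As in Section 6.2, the scale is unique, and each link belongs to at most $2(r+1)$ such occurrences. By (7),
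$$\frac{x\mu(x,B)}N\asymp KP_y(B)\lesssim K\pi(x,B)\qquad(B\in\mathcal B_x).$$
Hence $H\asymp K\ln N$, and (12) holds with $M\asymp\ln N$. The decoy lemma with $\varepsilon=(\ln N)^{-1/2}$ completes the proof. ∎

## 9. Discussion

The proof in Section 6.2 shows why the exponent changes at $\alpha=1/2$. For $\alpha>1/2$, the expensive decoys are light links attached to large hubs. For $\alpha<1/2$, they are links that look light on both sides. At the BA point all intermediate types cost the same. There are of order $\ln\ln N$ such types, which explains the extra factor in $\ell$.

For $r=1$, rule (8) can be applied without knowing which endpoint is younger. Replace $(y,z)$ by $(\min(y,z),\max(y,z))$. This does not increase $f$, so (9) still holds. The two lower tails in Lemma 3 obey the same bound, so (10) still holds. For links at the root, Lemma 2 shows that the root has apparent size below $NK^{-\beta}$ only with probability $o(1)$.

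In the BA tree, let $k_{\min}\le k_{\max}$ be the values of $q+1$ at the two ends of a link. Except at the root, these are the degrees. The resulting rule is
$$C_v\propto\min\big\{k_{\min}k_{\max},\ \sqrt K\,k_{\min}^2\big\},\qquad K\text{ of order }\ln N\ln\ln N.$$
This is essentially the product strategy of [1], capped by a multiple of the squared smaller degree. It gives typical throughput of order $(\ln N\ln\ln N)^{-3/2}$. By Theorem 1(b), no function of the two degrees achieves a better order.

## 10. Conclusions

In a growing scale-free tree, the best local rule of fixed radius loses a polylogarithmic factor in typical throughput, and Theorem 1 determines this factor up to constants. AIMD with equal round-trip times already attains the optimal order, so a better protocol cannot recover the loss. The loss vanishes once the radius exceeds $\sqrt{2\ln\ln N/d}$ by any fixed proportion. Under uniform attachment, no fixed radius keeps the loss polylogarithmic.

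The results are asymptotic. They concern trees, homogeneous traffic and rules that do not see birth times. Networks with cycles, and the exact order of the loss in the ER limit, remain open.

## Appendix A. Proofs of the applied estimates

### A.1 Proof of Lemma 2

By the product formula, a random bush is a tree grown with one extra unit of in-degree at its root. Let $q_0=0$ for the tree and $q_0=1$ for the bush. When the size is $m$, the in-degree $q$ of the root increases in the next step with probability $\alpha(a+q)/(m-\alpha+\alpha q_0)$. For $p>0$, this step multiplies $\mathbb E(a+q)_{p/\alpha}$ by
$$1+\frac{p}{m-\alpha+\alpha q_0}.$$
This proves the moment bound. For $p=1$ and $q_0=0$, the product of the factors up to size $m$ telescopes to $(m-\alpha)/(1-\alpha)$. Hence $\mathbb E\hat A=m$.

For the lower tails, let $G_n(j)$ be the coefficient of $\zeta^n$ in $(1-(1-\zeta)^\alpha)^j$. Differentiation gives
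$$(n+1)G_{n+1}(j)=(n-j\alpha)G_n(j)+j\alpha\,G_n(j-1).$$
I claim that $G_n(j)\le c\,jw_n$ for $n\ge1$ and $0\le j\le n$. For large $c$ this holds on the boundary, where $G_n(0)=0$ and $G_n(n)=\alpha^n$. For $1\le j\le n$ both coefficients in the recursion are non-negative. By induction, its right side is at most $cj(n-\alpha)w_n=cj(n+1)w_{n+1}$. This proves the claim.

Now $\varphi_j\alpha^{-j}=(a)_j/j!\lesssim j^{a-1}$. For $m\ge2$ and $j\ge1$, we obtain
$$\mathbb P(q=j)=\frac{\varphi_j\alpha^{-j}G_{m-1}(j)}{mw_m}\lesssim\frac{j^a}{m}\qquad\text{for the tree},$$
$$\mathbb P(q=j+1)=\frac{(j+1)\varphi_{j+1}\alpha^{-j}G_{m-1}(j)}{1-\alpha}\lesssim\frac{j^{a+1}}{m^{1+\alpha}}\qquad\text{for the bush}.$$
Sum over $j\le\tau^\alpha$ and use $a+1=1/\alpha$. The case $m=1$ is trivial because $A\ge1$. ∎

### A.2 Proof of Lemma 4

(a) Put $g(k)=\Gamma(k+1/d)/(k!\,w_k)\asymp k^\theta$. The identity
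$$\sum_{k=0}^{n-1}\frac{\Gamma(k+1/d)}{k!}=\frac{d\,\Gamma(n+1/d)}{(n-1)!}$$
and (5) give
$$\sum_{k<n}\nu(n,k)g(k)\le(1-\alpha)d\,g(n)=e^{-\theta d}g(n).$$
Iterating $j$ times proves (a).

(b) By (1) and (5), $\nu(n,k)\sim(1-\alpha)n^\alpha k^{-1-\alpha}$ as $k\to\infty$. Fix $j$, and let $\xi$ count the vertices of $T_n$ at depth $j$ with size at least $ne^{-d_+j}$. Riemann sums give
$$\lim_{n\to\infty}\mathbb E\xi=\int_0^{d_+j}(1-\alpha)^je^{\alpha t}\frac{t^{j-1}}{(j-1)!}\,dt.$$
As $j\to\infty$, the $j$th root of this integral tends to $(1-\alpha)d_+e^{1+\alpha d_+}>1$. We can therefore fix $j$ and $n_0$ such that $\mathbb E\xi\ge2$ for all $n\ge n_0$.

The counted clusters are disjoint, so $\xi\le e^{d_+j}$. With $p_0=e^{-2d_+j}$,
$$\mathbb E(1-p_0)^\xi\le1-2p_0+\tfrac12p_0^2e^{2d_+j}\le1-p_0.$$
Now use induction on the number of blocks of $j$ levels, together with the branching property. With probability at least $p_0$, there is a path of $\lceil r/j\rceil$ blocks that loses at most a factor $e^{d_+j}$ in size per block. The assumption on $s$ ensures that every block starts at a size of at least $n_0$. Sizes decrease along the path, so the claim holds with $c=e^{-d_+j}$. ∎

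### A.3 Proof of Lemma 5

The case $k=0$ is trivial, with $\gamma_0=1/2$. Suppose the lemma holds for $k-1$ with $\gamma=\gamma_{k-1}$. We prove it for $k$ with $\gamma_k=\gamma/13$. Assume $m\le m'$, and put $D=L^{\gamma/3}$ and $m_0=\lceil me^{-D}\rceil$.

Under uniform attachment, cutting the oldest link of $T_n$ leaves a root part whose size is uniform on $\{1,\dots,n-1\}$. Given their sizes, the two parts are independent uniform attachment trees. Start from $n\in\{m,m'\}$, and cut the root part repeatedly until its size is at most $m_0$.

The size of the root part visits the values $m_0<i<n$ independently, with probabilities $1/i$. The number of cuts $\xi_n$ is one plus the number of these visits, so $\mathbb E\xi_n=O(D)$. The final size is uniform on $\{1,\dots,m_0\}$ and independent of $\xi_n$.

Each removed part is smaller than $m_0e^{-D}$ with conditional probability at most $e^{-D}$. Otherwise its size lies in $[me^{-2D},me^D]$, and the induction hypothesis applies with $L/2$ in place of $L$. We may therefore replace the removed parts, cut off below depth $k-1$, by independent samples from $\mathcal L_m^{k-1}$. The total variation error is
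$$O\big(D(e^{-D}+L^{-\gamma})\big)=O(L^{-2\gamma/3}).$$

After this replacement, the two constructions differ only in the law of $\xi_n$. By Le Cam's inequality, $\xi_n-1$ is within $\sum_{i>m_0}i^{-2}\le1/m_0$ of a Poisson variable with the same mean. The two means are at least $D-O(1)$ and differ by at most $L^{\gamma/13}+1$. The two Poisson laws are thus within
$$O\big(L^{\gamma/13}/\sqrt D\big)=O(L^{-7\gamma/78})$$
of each other. For large $L$, the sum of all these errors is below $L^{-\gamma/13}$. ∎
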